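# Predictor Size versus Number of Transmissions in Model-Based Nonlinear Periodic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based periodic event-triggered control, the actuator bridges the time between packets with a sampled-data predictor. We determine how many transmissions are needed when this predictor has $W$ tunable real parameters. We take any analytic, disturbance-free plant of order $n$ whose exponentially unstable equilibrium is exponentially stabilized by fast periodic sampling of an analytic feedback, and we perturb it by a small random analytic change of coordinates. For every twice continuously differentiable predictor family, almost surely, every parameter value and every stabilizing trigger need at least $(n/(\ln W+C)-o(1))\ln t$ transmissions up to time $t$, from almost every initial state near the origin. The constant $C$ does not depend on the family. For large $W$ and in exact arithmetic, a Taylor polynomial with a relative threshold trigger attains this bound with $-C$ in place of $C$. For uniformly regular families, we also obtain matching bounds on finite horizons.

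## I. Introduction

A networked controller can save communication by letting the actuator simulate the plant while no measurement arrives [2]. Event-triggered control saves communication by sending measurements only when they are needed [3]. For linear plants, the two ideas were combined in [4], and in [5] for periodic event-triggered control (PETC).

Hertneck, Linsenmayer and Allgöwer [1] developed a model-based PETC mechanism for nonlinear plants. Their actuator iterates a prediction function once per sampling period, and stability holds however inaccurate that function is. They observe that an exact discretization would need only one transmission, and they suggest look-up tables and neural networks as substitutes on simple hardware. How much such substitutes can save is left open. Their own mechanism contains a timeout, so its number of transmissions grows linearly in time for every predictor.

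Existing results do not settle this question. In [6], the accuracy of a numerical prediction is used to guarantee a minimum time between updates. In [7], richer input parametrizations are seen in simulations to lengthen this time. Neither work limits what other designs could achieve. Data-rate bounds [8], including those that account for timing information [9], count bits, whereas a packet in [1] contains the exact state.

In this paper, we determine the trade-off between the size of the predictor and the number $N(t)$ of transmissions in $[0,t]$. Consider an analytic, exponentially unstable plant of order $n$, without disturbances, under an exponentially stabilizing sampled feedback. For almost every small analytic change of its coordinates, the best that a smooth predictor family with $W$ parameters can achieve from typical initial states near the origin is

$$
\frac{N(t)}{\ln t}=\frac{n}{\ln W+O(1)}\qquad\text{as } t\to\infty,\text{ for large } W .
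$$

Halving the communication therefore requires essentially squaring the size of the predictor. The main contribution is the lower bound. It holds for all triggers and all twice continuously differentiable families, with no restriction on the magnitude of the parameters or the depth of a network. The family is fixed in advance, but its parameters may be tuned with full knowledge of the plant.

The scale $W^{1/n}$ behind this law is familiar from the metric entropy of analytic functions [10]. However, a bound on the uniform approximation error is not enough here, because the closed loop might steer its packets into a thin set on which the predictor is unusually accurate. We bound how quickly it can do so. The proof borrows volume estimates from data-rate theory [8], perturbation by interpolating polynomials from Kaloshin and Hunt [11], and successive Gaussian conditioning from Berman [12].

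Section II describes the setup and Section III the predictors. Section IV collects preliminary estimates, Section V contains the main results, and Section VI concludes. The proofs are in the appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $D$ for the Jacobian with respect to $x$, and $\operatorname{vol}$ for Lebesgue measure. Parameter vectors carry the maximum norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, constants depend only on the nominal loop and the numbers $R,\varepsilon,\eta$ fixed below.

## II. Setup

### A. Control System

As in [1], the nominal plant and the controller are

$$
\dot x=f(x,u),\qquad u=\kappa(\hat x), \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $f(0,0)=0$ and $\kappa(0)=0$. Let $\varphi_s(x,u)$ be the solution at time $s$ for a constant input $u$, and fix a sampling period $h>0$.

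A *schedule* is a sequence of transmission times $0=t_0<t_1<\dots$ in $h\mathbb N_0$. If it is finite, we set the remaining $t_k$ to $\infty$. The prediction is constant between sampling times and obeys

$$
\hat x(jh)=\begin{cases}x(jh)&\text{if } jh \text{ is a transmission time},\\ f_p(\hat x((j-1)h))&\text{otherwise.}\end{cases} \tag{2}
$$

Every trigger produces a schedule for each initial state $x_0$. Our lower bounds hold for all schedules at once, so the trigger may know the plant and look arbitrarily far ahead.

### B. Convergence Criterion and Assumptions

Let $V\in C^2(\mathbb R^n)$ satisfy $a_1|x|^2\le V(x)\le a_2|x|^2$ with $a_1,a_2>0$, and let $\mathcal X$ be a sublevel set of $V$ at a positive level. For a given $\beta>0$, the convergence criterion is

$$
V(x(t))\le e^{-\beta t}V(x_0),\qquad t\ge0. \tag{3}
$$

**Assumption 1.** The feedback $\kappa$ is real analytic near $\mathcal X$, and $f$ is real analytic near $\mathcal X\times\kappa(\mathcal X)$. For some $\beta'>\beta$,

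$$
V(\varphi_s(x,\kappa(x)))\le e^{-\beta's}V(x),\qquad x\in\mathcal X,\ 0\le s\le h. \tag{4}
$$

The map $x\mapsto\varphi_h(x,\kappa(x))$ has an invertible Jacobian at $0$.

**Assumption 2.** The matrix $\partial_xf(0,0)$ has an eigenvalue with positive real part.

*Remark 1.* Suppose that the data are analytic and satisfy the assumptions of [1, Theorem 1] with $\gamma(s)=\gamma_0s$ and $h<h_{\sigma\text{-MASP}}$. Then Assumption 1 holds with $\beta=\sigma\gamma_0$, and (3) implies the criterion of [1]. Indeed, (4) follows from [1, Lemma 1] with period $s$ and a slightly larger $\sigma$. In the notation of [1], Gronwall's inequality and the bound on $h$ give

$$
|\varphi_h(x,\kappa(x))-x|\le he^{L_{1,c}h}M_{\max,c}L_{2,c}|x|\le \frac{h\mu_cM_{\max,c}}{\sqrt e}|x|\le\frac{3}{2\sqrt e}|x| .
$$

Since $3/(2\sqrt e)<1$, the Jacobian is invertible.

### C. Class of Plants and Objective

No lower bound can hold for every pair of a plant and a predictor family, since the family might contain the exact discretization of that plant. We therefore consider typical plants close to the nominal one.

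Fix $R$ with $\mathcal X\subset(-R/2,R/2)^n$ and a small $\varepsilon>0$. Let $\mathcal H$ consist of the holomorphic maps $H:\{z\in\mathbb C^n:|z_i|<R\}\to\mathbb C^n$ that are real for real arguments and satisfy $H(0)=0$, $DH(0)=0$ and $\sup|H|\le\varepsilon$. We take $\varepsilon$ so small that $|DH|\le1/2$ on $[-R/2,R/2]^n$. The plant to be controlled is

$$
\dot x=f_H(x,u):=(I+DH(x))^{-1}f(x+H(x),u), \tag{5}
$$

with flow $\varphi^H_s$. It has the same linearization as (1), and $\xi=x+H(x)$ obeys the nominal equation.

Let $\mathbb P_0$ be the law of

$$
H(x)=\varepsilon'\sum_{|\alpha|\ge2}g_\alpha\Big(\frac{x}{2R}\Big)^{\alpha},\qquad \varepsilon'=\frac{\varepsilon}{2^{n+1}\sqrt n}, \tag{6}
$$

where $\alpha$ runs over multi-indices and the $g_\alpha\in\mathbb R^n$ are independent standard Gaussian vectors. The expectation of $\sup|H|$ is at most $\varepsilon/2$, so $\mathbb P_0(\mathcal H)\ge1/2$. Probabilities of plants refer to $\mathbb P:=\mathbb P_0(\,\cdot\mid\mathcal H)$.

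The objective is to stabilize (5), subject to (3), with as few transmissions as possible.

## III. Sampled-Data Prediction with Finitely Many Parameters

**Definition 1.** A *$W$-parameter predictor* is a $C^2$ map $f_p:\mathbb R^n\times\mathbb R^W\to\mathbb R^n$ with $f_p(0,\theta)=0$. The actuator uses $f_p(\cdot,\theta)$ in (2), where $\theta$ may depend on $H$ in any way.

*Tables and regressions.* The definition covers look-up tables with $W$ scalar entries and $C^2$ interpolation. It covers neural networks with $W$ weights and $C^2$ activation functions, after subtracting their value at $0$. It also covers explicit Runge–Kutta schemes applied to a $C^2$ model with $W$ coefficients.

*Taylor predictors.* The vector fields (5) are holomorphic and uniformly bounded near $(0,0)$, where they vanish. Hence there is $\rho_0>0$ such that, for all $H\in\mathcal H$, the map $\Phi_H(x):=\varphi_h^H(x,\kappa(x))$ is holomorphic and bounded by $1$ on the polydisc of radius $\rho_0$. Let $\chi$ be smooth, equal to $1$ for $|x|\le\rho_0/4$ and to $0$ for $|x|\ge\rho_0/2$. For $W\ge n^2$, define

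$$
f_p(x,\theta)=\chi(x)\sum_{1\le|\alpha|\le d}\theta_\alpha(x/\rho_0)^\alpha, \tag{7}
$$

with the largest degree $d$ that needs at most $W$ scalar coefficients. Then $W<n(d+2)^n$, so $d\ge cW^{1/n}$. By Cauchy's estimates, the Taylor polynomial of $\Phi_H$ corresponds to some $\theta_H\in[-1,1]^W$.

On finite horizons we need quantitative regularity, but can allow more general actuators.

**Definition 2.** Let $K,L\ge1$. An *input generator of type $(W,K,L)$* is a sequence of maps $U_j(x,\theta)\in\mathbb R^{n_u}$, $j\in\mathbb N_0$, defined for $|x|\le1$ and $\theta\in[-1,1]^W$, such that $U_j$ and $DU_j$ are Lipschitz in $(x,\theta)$ with constant $Ke^{Lj}$. After receiving $x$, the actuator applies $U_0(x,\theta),U_1(x,\theta),\dots$ for one period each, until the next packet arrives.

Cut off $\kappa$ outside a neighborhood of $\mathcal X$. By the chain rule, (7) then gives a generator $U_j=\kappa\circ f_p^j$ whose constants $K,L$ do not depend on $W$.

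*Remark 2.* The definitions exclude nonsmooth predictors, predictors that evaluate the true $f_H$ exactly, and actuators that learn from earlier packets. We make no claim about these.

## IV. Preliminaries

### A. Robustness and Expansion

**Lemma 1.** Let Assumption 1 hold. There are $b_0\in(0,1)$ and $\rho_1>0$ such that the following holds for all sufficiently small $\varepsilon,\eta\in(0,1)$. If $H\in\mathcal H$, $x\in\mathcal X$ and $|\hat x-x|\le\eta|x|$, then

$$
V(\varphi^H_s(x,\kappa(\hat x)))\le e^{-\beta s}V(x),\qquad 0\le s\le h .
$$

If also $|x|\le\rho_1$, then $|\varphi_h^H(x,\kappa(\hat x))|\ge b_0|x|$.

*Proof.* See Appendix A. ∎

We fix such $\varepsilon$ and $\eta$. The next lemma is a standard cone estimate.

**Lemma 2.** Let $A\in\mathbb R^{n\times n}$ have spectral radius $\lambda>\lambda_1>1$. There are $\varepsilon_A,C_A>0$, depending on $A$ and $\lambda_1$, such that for all maps $\Psi_j(x)=Ax+\Delta_j(x)$ with $\varepsilon_A$-Lipschitz $\Delta_j$,

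$$
\operatorname{vol}\{x:|x|\le1,\ |\Psi_T\circ\dots\circ\Psi_1(x)|\le2\}\le C_A\lambda_1^{-T},\qquad T\in\mathbb N .
$$

*Proof.* See Appendix B. ∎

For the rest of this section, let Assumptions 1 and 2 hold. The matrix $\partial_x\varphi_h(0,0)$ is invertible and has spectral radius greater than one. Multiply the nonlinear part of $\varphi_h$ by a cutoff function with sufficiently small support. This gives a smooth map $F:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R^n$ and constants $a>0$ and $\rho\in(0,1/2]$ with these properties:

- $F(\xi,u)=\varphi_h(\xi,u)$ for $|\xi|,|u|\le2\rho$, and $B:=\{|x|\le\rho\}\subset\mathcal X$.
- The first and second derivatives of $F$ are bounded, and $|\det\partial_\xi F|\ge c$.
- Lemma 2 applies, with $\lambda_1=e^a$, to every sequence of maps $F(\cdot,u_j)$.

Let $\mu$ be the uniform probability measure on $B$.

### B. An Estimate for Random Plants

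Write $J(x)=(H(x),DH(x))\in\mathbb R^{n+n^2}$. The following lemma turns a probability bound at one point into a much stronger bound for a set of points.

**Lemma 3.** There is a constant $C_1$ with the following property. Let $d,\tau\in\mathbb N$ and $\delta=e^{-C_1d\tau}$. Let $Z\subset B\times\mathbb R^{n+n^2}$ be a Borel set whose sections $Z_x$ have probability at most $p$ under every Gaussian law with covariance $\succeq\delta^2I$. Then

$$
\mathbb P_0\big(\mu\{x:J(x)\in Z_x\}\ge e^{-\tau}\big)\le(2e^\tau p)^{d^n}.
$$

*Proof.* See Appendix C. ∎

The proof uses the Remez inequality of Brudnyi and Ganzburg [13]. It states that, for a polynomial $P$ of total degree at most $k$ and a measurable $E\subset B$ with $\mu(E)>0$,

$$
\sup_B|P|\le\big(4n/\mu(E)\big)^k\sup_E|P| . \tag{8}
$$

### C. Maps between Successive Packets

Given an input generator, $H$ and $\theta$, define on $B$

$$
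G_0(x)=x+H(x),\qquad G_{j+1}(x)=F(G_j(x),U_j(x,\theta)). \tag{9}
$$

As long as $|x|,|u|\le\rho$ along a trajectory of (5), we have

$$
G_0(x(t_k+Th))=G_T(x(t_k)),\qquad 0\le Th\le t_{k+1}-t_k, \tag{10}
$$

and this vector has norm at most $2\rho\le1$. For integers $1\le m\le\ell$, we use the condition

$$
U_j \text{ and } DU_j \text{ are } e^{L\ell}\text{-Lipschitz in }(x,\theta)\text{ for all } j<m. \tag{11}
$$

The first proposition shows that, for all parameter values at once, few packets allow a long silence or a strong compression of volume.

**Proposition 1.** There is a constant $b>0$ such that for all $W,L\ge1$ there is an integer $r$ with $3\le r\le C(WL)^{1/n}$ and the following property. Let $\tau\in\mathbb N$ and $\ell=r\tau$, and let (11) hold for some $m\le\ell$. Define

$$
S=\Big\{x\in B:\min_{1\le T\le m}|\det DG_T(x)|\le e^{-b\ell}\Big\}\cup\{x\in B:|G_\ell(x)|\le1\}, \tag{12}
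$$

omitting the second set if $m<\ell$. With probability at least $1-2e^{-3W\tau}$, we have $\mu(S)\le e^{-\tau}$ for every $\theta\in[-1,1]^W$.

*Proof.* See Appendix D. ∎

The second shows that, from most initial states, no choice of transmission times leads into these sets.

**Proposition 2.** For $L$ and $r$ as above, there is an integer $q$ with $r<q\le CLr$ and the following property. Fix $H\in\mathcal H$, $\theta$ and $\tau\in\mathbb N$, and put $\tau_k=q^k\tau$ and $\ell_k=r\tau_k$. For each $k\ge0$, let (11) hold for $(m_k,\ell_k)$. Let $S_k\subset B$ be closed, with $\mu(S_k)\le2e^{-\tau_k}$ and

$$
|\det DG_T(x)|\ge e^{-b\ell_k}\qquad\text{for } x\in B\setminus S_k,\ 1\le T\le m_k .
$$

Then there is $E\subset B$ with $\mu(E)\le3e^{-\tau}$ such that every sequence $z_0,\dots,z_k\in B$ with

$$
z_0\notin E,\qquad G_0(z_{j+1})=G_{T_j}(z_j),\qquad 1\le T_j\le m_j,
$$

satisfies $z_k\notin S_k$.

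*Proof.* See Appendix E. ∎

## V. Transmission Bounds for Model-Based PETC

### A. Model-Based Triggering Mechanism

For the upper bound, the classical relative threshold [3]–[5] suffices. As in [1], the sensor runs a copy $\hat x^{\rm sens}$ of the predictor and tests the value that the actuator is about to use.

> **Algorithm 1** (executed at $t=jh$).
> 1. If $j=0$, send $x_0$ and set $\hat x^{\rm sens}\leftarrow x_0$.
> 2. If $j\ge1$, set $\hat x^{\rm sens}\leftarrow f_p(\hat x^{\rm sens})$. If now $|\hat x^{\rm sens}-x(jh)|>\eta|x(jh)|$, send $x(jh)$ and set $\hat x^{\rm sens}\leftarrow x(jh)$.

**Theorem 1.** Let Assumption 1 hold, let $H\in\mathcal H$ and $x_0\in\mathcal X$, and use Algorithm 1.

(i) For every prediction function, (3) holds and the origin is exponentially stable for $(x,\hat x)$.

(ii) For the Taylor predictor (7) with $W\ge n^2$ and $\theta=\theta_H$,

$$
N(t)\le C+\frac{\ln(t/h)}{\ln(1+cW^{1/n})},\qquad t\ge h .
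$$

If $|x_0|\le c$, then moreover $t_k\ge h(1+cW^{1/n})^k$ for all $k\ge1$.

*Proof.* See Appendix F. ∎

The reason for (ii) is the same as for high-order root-finding iterations [14]. A packet sent at time $t$ is exponentially small in $t$, and the prediction error is of the order of its $(d+1)$st power. The instability needs a time proportional to $dt$ to amplify this error to the threshold.

*Remark 3.* Part (ii) relies on exact measurements, exact arithmetic and the absence of disturbances, as in the model of [1]. The lower bounds below hold even under these idealizations.

### B. Lower Bounds for All Triggering Mechanisms

The lower bounds do not use (3). They only need the trajectory to stay near the origin.

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix an input generator of type $(W,K,L)$ and an integer $\tau\ge\max\{1,\ln K\}$. With probability at least $1-e^{-W\tau}$, the following holds for every $\theta\in[-1,1]^W$. For all $x_0\in B$ outside a set of $\mu$-measure at most $3e^{-\tau}$ and all $k\ge1$, every schedule that keeps $|x|,|u|\le\rho$ on the interval

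$$
\big[0,\ h\tau\,(CL^2W^{1/n})^k\big]
$$

has more than $k$ transmissions in this interval.

*Proof.* See Appendix G. ∎

For fixed $K,L,\tau$ and $k$, covering a long horizon $t$ with $k$ packets thus requires of the order of $t^{n/k}$ parameters. By Theorem 1, that order suffices for small initial states.

As $t\to\infty$, the dependence on the regularity constants can be removed altogether.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix any $W$-parameter predictor. For almost every $H$ and every $\theta\in\mathbb R^W$, there is $\rho_\theta>0$ with the following property. For Lebesgue almost every $x_0$, every schedule that keeps $|x|,|\hat x|\le\rho_\theta$ for all time satisfies

$$
\liminf_{t\to\infty}\frac{N(t)}{\ln t}\ge\frac{n}{\ln W+C}. \tag{13}
$$

In particular, every trigger that makes the origin Lyapunov stable for $(x,\hat x)$ satisfies (13) for almost every $x_0$ near $0$. The constant $C$ does not depend on $W$ or on the predictor.

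*Proof.* See Appendix H. ∎

For large $W$, Theorem 1 gives $\limsup N(t)/\ln t\le n/(\ln W-C)$. The bound (13) is therefore sharp up to the value of $C$.

*Remark 4.* Theorem 3 holds simultaneously for any countable collection of predictors, such as all finite network graphs with a given smooth activation function. The designer may therefore also select the architecture from such a collection after seeing the plant.

### C. Comparison for the Inverted Pendulum

The example in [1] is $\dot x_1=x_2$, $\dot x_2=0.1(\sin x_1-u\cos x_1)$. Its linearization has the eigenvalues $\pm\sqrt{0.1}$. The feedback used there is analytic on the chosen level set and makes the continuous-time loop linear, with a quadratic Lyapunov function. By Remark 1, our assumptions hold for $h<h_{\sigma\text{-MASP}}$.

With its timeout parameter $\nu$, the mechanism of [1] transmits at least once every $\nu+1$ periods. In contrast, Theorem 1 gives $N(t)=O(\ln t)$ already for the Taylor predictor of degree one, which has four parameters. Degree $d$ uses $W=d(d+3)$ parameters and needs asymptotically $2\ln t/(\ln W+O(1))$ transmissions. For almost every perturbed pendulum (5), no smooth table or network of that size can improve more than the $O(1)$ term.

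## VI. Conclusion

For typical analytic perturbations (5) of an unstable, disturbance-free plant, model-based PETC with a smooth $W$-parameter predictor needs about $n\ln t/\ln W$ transmissions up to time $t$. Taylor polynomials and a relative threshold attain this number, while stability and the convergence rate remain independent of the predictor. Whether the same law holds for nonsmooth predictors, or for actuators that learn from past packets, remains open.

## Appendix

### A. Proof for Lemma 1

Cauchy's estimates give $|DH(y)|\le C\varepsilon$ and $|H(y)|\le C\varepsilon|y|$ on a small compact neighborhood of $\mathcal X$. On this neighborhood,

$$
|f_H(y,\kappa(\hat x))-f(y,\kappa(x))|\le C(\varepsilon+\eta)(|x|+|y|).
$$

Throughout this proof, $C$ is independent of $\varepsilon$ and $\eta$. By (4), the nominal solution stays in $\mathcal X$ and has norm at most $C|x|$. Gronwall's inequality gives

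$$
|\varphi_s^H(x,\kappa(\hat x))-\varphi_s(x,\kappa(x))|\le Cs(\varepsilon+\eta)|x|, \tag{14}
$$

which also keeps the perturbed solution in the neighborhood when $\varepsilon+\eta$ is small. Since $|DV(y)|\le C|y|$,

$$
V(\varphi_s^H(x,\kappa(\hat x)))\le\big(e^{-\beta's}+Cs(\varepsilon+\eta)\big)V(x).
$$

The first claim follows from $e^{-\beta s}-e^{-\beta's}\ge(\beta'-\beta)se^{-\beta'h}$. By invertibility of the Jacobian, $|\varphi_h(x,\kappa(x))|\ge2b_0|x|$ on some ball $|x|\le\rho_1$. Together with (14), this gives the second claim. ∎

### B. Proof for Lemma 2

Split $\mathbb R^n=E_+\oplus E_-$ into invariant subspaces, where $E_+$ belongs to the eigenvalues of modulus $\lambda$. There are numbers $\lambda_1\le\lambda_2<\lambda_3<\lambda$ and norms with $\|Av\|\ge\lambda_3\|v\|$ on $E_+$ and $\|Av\|\le\lambda_2\|v\|$ on $E_-$. Put $\|v\|=\max\{\|v_+\|,\|v_-\|\}$. Choose $\varepsilon_A$ so that each $\Delta_j$ has Lipschitz constant at most $(\lambda_3-\lambda_2)/2$ in this norm.

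If two points differ by $v$ with $\|v_-\|\le\|v_+\|$, their images under $\Psi_j$ differ by a vector $v'$ with

$$
\|v'_-\|\le\tfrac12(\lambda_2+\lambda_3)\|v_+\|\le\|v'_+\| .
$$

An initial difference in $E_+$ therefore grows by a factor of at least $\lambda_1^T$. So the set in question meets each translate of $E_+$ in a set of diameter $O(\lambda_1^{-T})$. Fubini's theorem gives the volume bound. ∎

### C. Proof for Lemma 3

Let $M=d^n$. Given $x_1,\dots,x_{i-1}\in B$ with $i\le M$, call $x\in B$ *fresh* if the conditional covariance of $J(x)$ given $J(x_1),\dots,J(x_{i-1})$ is $\succeq\delta^2I$. Equivalently, every functional

$$
\mathcal L(H)=\langle w,J(x)\rangle-\sum_{j<i}\langle w_j,J(x_j)\rangle,\qquad |w|=1,
$$

has variance at least $\delta^2$. This is a closed condition on the points and does not depend on the realization of $H$.

We first show that the points that are not fresh have measure at most $e^{-\tau}/2$. The polynomials of degree at most $d$ in each variable form a space of dimension $(d+1)^n>M$. One of them, $P$, therefore vanishes at $0,x_1,\dots,x_{i-1}$ and has $\sup_B|P|=1$. Expanding $P$ in products of Chebyshev polynomials on a cube inside $B$ shows that the absolute values of its coefficients sum to at most $C^d$. By (8),

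$$
|P(x)|\ge\omega:=(e^{-\tau}/8n)^{nd}
$$

outside a set of measure at most $e^{-\tau}/2$.

Take a point $x$ with $|P(x)|\ge\omega$ and a unit vector $w=(v,Y)\in\mathbb R^n\times\mathbb R^{n\times n}$. Define

$$
\psi(y)=\frac{P(y)^2}{P(x)^2}\Big[v+\Big(Y-\frac{2v\,DP(x)}{P(x)}\Big)(y-x)\Big].
$$

Then $(\psi(x),D\psi(x))=w$, while $\psi$ and $D\psi$ vanish at $0,x_1,\dots,x_{i-1}$. Hence $\mathcal L(\psi)=1$. Moreover, $\psi$ has an expansion (6) with coefficients $\psi_\alpha$ in place of $g_\alpha$, and

$$
\Big(\sum_\alpha|\psi_\alpha|^2\Big)^{1/2}\le C^d\omega^{-3}\le1/\delta
$$

for a suitable constant $C_1$. Write $\mathcal L(H)=\sum_\alpha\langle l_\alpha,g_\alpha\rangle$. Since $\sum_\alpha\langle l_\alpha,\psi_\alpha\rangle=1$, the Cauchy–Schwarz inequality shows that the variance $\sum_\alpha|l_\alpha|^2$ is at least $\delta^2$. Thus $x$ is fresh.

Now let $X(H)$ be the $\mu^{\otimes M}$-measure of the tuples $(x_1,\dots,x_M)$ in which every $x_i$ is fresh given its predecessors and satisfies $J(x_i)\in Z_{x_i}$. For a fixed tuple of successively fresh points, conditioning on one point after another bounds the probability of all $M$ inclusions by $p^M$. By Fubini's theorem, $\mathbb E_0X\le p^M$.

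If $\mu\{x:J(x)\in Z_x\}\ge e^{-\tau}$, each successive point can be chosen from a set of measure at least $e^{-\tau}/2$. Then $X\ge(e^{-\tau}/2)^M$, and Markov's inequality completes the proof. ∎

### D. Proof for Proposition 1

Differentiating (9) gives

$$
DG_{j+1}=\partial_\xi F\,DG_j+\partial_uF\,DU_j,
$$

with the derivatives of $F$ evaluated at $(G_j,U_j)$. Induction on $j$ has two consequences for $T\le m$. First, for $H\in\mathcal H$ and a constant $C_0\ge1$,

$$
G_T,\ DG_T\text{ and }\det DG_T\text{ are Lipschitz in }(x,\theta)\text{ with constant }\Lambda:=e^{C_0L\ell}. \tag{15}
$$

Second,

$$
DG_T(x)=Q_T\,(DH(x)+Y_T),\qquad|\det Q_T|\ge e^{-C\ell}, \tag{16}
$$

where $Q_T$ is the product of the $T$ matrices $\partial_\xi F$. The quantities $Q_T$, $Y_T$ and $G_T(x)$ depend on $H$ only through $H(x)$.

Put $s=e^{-(a+1)\ell}$, and choose the constant $b$ so large that $2e^{-b\ell}\le|\det Q_T|s^n$.

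*One parameter value.* Fix $\theta$. Let $Z_x$ be the set of values $(v,Y)$ of $J(x)$ for which at least one of the following holds:

(a) $m=\ell$, $|x+v|\le1$ and $|G_\ell(x)|\le2$;

(b) $|\det DG_T(x)|\le2e^{-b\ell}$ for some $1\le T\le m$.

Let $(v,Y)$ be Gaussian with covariance $\succeq\delta^2I$, where $\delta\le1$. The density of $v$ is at most $\delta^{-n}$, and the inputs $U_j(x,\theta)$ do not depend on $v$. By Lemma 2, (a) has probability at most $C\delta^{-n}e^{-a\ell}$.

For (b), write $Y=Y'+\delta\Gamma$, where $\Gamma$ has independent standard Gaussian entries and is independent of $(v,Y')$. Condition on $(v,Y')$. The number $|\det(Y+Y_T)|$ is the product of the distances of each row from the span of the preceding rows. Given the preceding rows, each distance is at most $s$ with probability at most $s/\delta$. Hence $|\det(Y+Y_T)|\le s^n$ has probability at most $ns/\delta$. By (16), (b) has probability at most $n\ell s/\delta\le ne^{-a\ell}/\delta$.

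Lemma 3 therefore applies with $\delta=e^{-C_1d\tau}$ and $p=C\delta^{-n}e^{-a\ell}$, for an integer $d$ chosen below. Set $r=C_2d$ with an integer constant $C_2\ge3$. Since $\ell=C_2d\tau$, a sufficiently large $C_2$ gives $2e^\tau p\le e^{-a\ell/2}$ for all $d$ and $\tau$. Thus

$$
\mathbb P_0\big(\mu\{x:J(x)\in Z_x\}\ge e^{-\tau}\big)\le e^{-ad^n\ell/2}. \tag{17}
$$

*All parameter values.* The cube $[-1,1]^W$ has an $(e^{-b\ell}/\Lambda)$-net with at most $e^{(C_0+b+1)WL\ell}$ points. Let $d$ be the least integer with

$$
ad^n/2\ge(C_0+b+4)WL .
$$

Then $r\le C(WL)^{1/n}$. The event in (17) occurs for some net point with $\mathbb P_0$-probability at most $e^{-3W\tau}$, and hence with $\mathbb P$-probability at most $2e^{-3W\tau}$.

Finally, let $H\in\mathcal H$ and let $\theta$ be arbitrary. By (15), the set $S$ for $\theta$ is contained in the set $\{x:J(x)\in Z_x\}$ for a nearest net point. This proves the claim. ∎

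### E. Proof for Proposition 2

Fix $k$ and $1\le T\le m_k$, and let $\Lambda=e^{C_0L\ell_k}$ as in (15). At $x\in B\setminus S_k$, the least singular value of $DG_T(x)$ is at least $s:=e^{-b\ell_k}\Lambda^{1-n}$. For $y\in B$ with $0<|y-x|\le s/\Lambda$,

$$
|G_T(y)-G_T(x)|\ge s|y-x|-\tfrac12\Lambda|y-x|^2>0 .
$$

Points of $B\setminus S_k$ with a common image are therefore more than $s/\Lambda$ apart, so there are at most $(C\Lambda/s)^n$ of them. For a compact $E'\subset B$, the area formula gives

$$
e^{-b\ell_k}\operatorname{vol}\{x\in B\setminus S_k:G_T(x)\in G_0(E')\}\le(C\Lambda/s)^n\operatorname{vol}G_0(E').
$$

The map $G_0$ is $2$-Lipschitz. Summing over $T$, we obtain a constant $C_3\ge1$ with

$$
\mu\{x\in B\setminus S_k:G_T(x)\in G_0(E')\text{ for some }1\le T\le m_k\}\le e^{C_3L\ell_k}\mu(E'). \tag{18}
$$

Let $q=\lceil C_3Lr\rceil+3$. For a final index $k_*$, put $E_{k_*}=S_{k_*}$ and define backwards the compact sets

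$$
E_k=S_k\cup\{x\in B:G_T(x)\in G_0(E_{k+1})\text{ for some }1\le T\le m_k\}.
$$

If $\mu(E_{k+1})\le3e^{-\tau_{k+1}}$, then (18) yields

$$
\mu(E_k)\le2e^{-\tau_k}+3e^{(C_3Lr-q)\tau_k}\le2e^{-\tau_k}+3e^{-3\tau_k}\le3e^{-\tau_k}.
$$

Hence $\mu(E_0)\le3e^{-\tau}$. The sets $E_0$ increase with $k_*$, so their union $E$ obeys the same bound.

For a sequence as in the statement, take $k_*=k$. Then $z_j\notin E_j$ implies $z_{j+1}\notin E_{j+1}$, and so $z_k\notin S_k$. ∎

### F. Proof for Theorem 1

After each decision, $|\hat x(jh)-x(jh)|\le\eta|x(jh)|$. Lemma 1 gives (3) by induction, and $|\hat x(jh)|\le2|x(jh)|$. This proves (i).

For (ii), Cauchy's estimates applied to $\zeta\mapsto\Phi_H(\zeta x)$ give

$$
|f_p(x,\theta_H)-\Phi_H(x)|\le2(|x|/\rho_0)^{d+1},\qquad|x|\le\rho_0/4 .
$$

After a packet equal to $0$, no further packet is sent. Consider a packet $z$ with $0<|z|\le\rho_2$, where $\rho_2$ is a small constant, and suppose that the next packet follows after $T$ periods. Let $x_j$ be the state $j$ periods after $z$, and put $\hat x_j=f_p^j(z)$ and $e_j=|x_j-\hat x_j|$.

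With $K_1=\sqrt{a_2/a_1}$, we have $|x_j|\le K_1|z|$ and $|\hat x_j|\le2K_1|z|$ for $j<T$. Let $K_2>1$ be a Lipschitz constant, uniform in $H$, of $\varphi_h^H$ in its first argument near $(0,0)$. Comparing both $x_{j+1}$ and $\hat x_{j+1}$ with $\Phi_H(\hat x_j)$ gives

$$
e_{j+1}\le K_2e_j+2(2K_1|z|/\rho_0)^{d+1},\qquad e_0=0 .
$$

A transmission requires $e_T>\eta|x_T|$, and $|x_T|\ge b_0^T|z|$ by Lemma 1. Therefore

$$
\eta b_0^T|z|\le CK_2^T|z|\,(2K_1|z|/\rho_0)^d .
$$

Put $K_3=K_2/b_0>1$. For sufficiently small $\rho_2$, independent of $d\ge1$, this implies $K_3^T\ge(K_3^2\rho_2/|z|)^d$, that is,

$$
T\ge2d+\frac{d\,\ln(\rho_2/|z|)}{\ln K_3}. \tag{19}
$$

By (3), there is a constant $t_*\ge0$ with $|x(t)|\le\rho_2e^{-\beta(t-t_*)/2}$ for all $x_0\in\mathcal X$. If $|x_0|\le\rho_2/K_1$, we may take $t_*=0$. Let $c_1=\min\{1,\beta h/(2\ln K_3)\}$. For $t_k\ge t_*$, inequality (19) gives

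$$
t_{k+1}-t_*\ge2dh+(1+c_1d)(t_k-t_*).
$$

Let $k_0\le t_*/h+1$ be the first index with $t_{k_0}\ge t_*$. Then $t_{k_0+i}\ge h(1+c_1d)^i$ for all $i\ge1$. Since $d\ge cW^{1/n}$, both claims follow. ∎

### G. Proof for Theorem 2

Take $r$ and $q$ from Propositions 1 and 2 with $2L$ in place of $L$. Then $q\le CL^2W^{1/n}$. Put $\tau_k=q^k\tau$ and $m_k=\ell_k=r\tau_k$. Because $\ln K\le\tau$, condition (11) holds with $2L$ for every $k$.

The conclusion of Proposition 1 holds for all $\tau_k$ simultaneously, except with probability at most

$$
\sum_{k\ge0}2e^{-3W\tau_k}\le4e^{-3W\tau}\le e^{-W\tau}.
$$

Fix an $H$ for which it holds, and any $\theta$. Let $S_k$ be the set (12) for $\tau_k$, and take $E$ from Proposition 2.

Let $x_0\in B\setminus E$, and suppose that $|x|,|u|\le\rho$ on $[0,h\tau q^k]$. Since $q\ge r+1$, we have $\ell_0+\dots+\ell_{k-1}\le\tau q^k$. We show by induction that $t_{j+1}-t_j\le h\ell_j$ for all $j<k$.

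If this holds for all indices below $j$, then (10) and Proposition 2 give $x(t_j)\notin S_j$. Hence $|G_{\ell_j}(x(t_j))|>1$. If $t_{j+1}-t_j>h\ell_j$, then (10) would bound this norm by $1$, a contradiction.

Thus $t_k\le h\tau q^k$, and the interval contains the $k+1$ transmission times $t_0,\dots,t_k$. ∎

### H. Proof for Theorem 3

*Localization.* Fix $\theta_0\in\mathbb R^W$. Let $\hat A=Df_p(0,\theta_0)$ have spectral radius $\lambda$, and put $\bar\lambda=\max\{\lambda,4\}$. Let $\chi_0$ be smooth, compactly supported and equal to $1$ on the unit ball. For a small $\rho'\le\rho$ and $\theta$ in the cube $\Theta$ of radius $\rho'$ about $\theta_0$, define

$$
\bar f_p(x,\theta)=\hat Ax+\chi_0(x/\rho')\big(f_p(x,\theta)-\hat Ax\big).
$$

Since $f_p(0,\theta)=0$, the Lipschitz constant in $x$ of the second term tends to $0$ with $\rho'$, uniformly on $\Theta$. Let $\bar\kappa$ be smooth, compactly supported and equal to $\kappa$ near $0$. Choose $\rho'$ so that:

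- $D\bar f_p$ has norm at most $2\bar\lambda$ everywhere, in a norm adapted to $\hat A$;
- $\bar\kappa(x)=\kappa(x)$ and $|\kappa(x)|\le\rho$ for $|x|\le\rho'$;
- if $\lambda>4$, Lemma 2 applies to $\bar f_p(\cdot,\theta)$ with $\lambda_1=\sqrt\lambda$.

Along any trajectory with $|x|,|\hat x|\le\rho'$, the inputs are generated by $U_j=\bar\kappa\circ\bar f_p^{\,j}$, and (10) holds.

By the chain rule, the first derivatives of $\bar f_p^{\,j}$ in $(x,\theta)$ are $O((2\bar\lambda)^j)$ and the second derivatives are $O((2\bar\lambda)^{2j})$. Note that $(2\bar\lambda)^2\le\bar\lambda^3$. After rescaling $\Theta$ to $[-1,1]^W$, the maps $U_j$ and $DU_j$ thus have Lipschitz constant $K\bar\lambda^{3j}$. Here $K$ may depend on the predictor and on $\theta_0$.

*Bounding the time between packets.* Take $r$ and $q$ from Propositions 1 and 2 with $L=5$, so that $q\le CW^{1/n}$. For $\ell=r\tau$, set

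$$
m=\ell\quad\text{if }\lambda\le4,\qquad m=\lceil\ell/\ln\lambda\rceil\le\ell\quad\text{if }\lambda>4 .
$$

In both cases $K\bar\lambda^{3(m-1)}\le e^{5\ell}$ for large $\tau$, which gives (11). By Proposition 1 and the Borel–Cantelli lemma, almost every $H$ has the following property: for all large $\tau$ and all $\theta\in\Theta$, the set $S$ in (12) has measure at most $e^{-\tau}$.

If $\lambda>4$, enlarge $S$ by the closed set $\{x\in B:|\bar f_p^{\,m}(x,\theta)|\le1\}$. By Lemma 2, its measure is $O(\lambda^{-m/2})=O(e^{-\ell/2})$. Since $r\ge3$, this is at most $e^{-\tau}$ for large $\tau$.

In both cases, $\mu(S)\le2e^{-\tau}$. Moreover, along a trajectory with $|x|,|\hat x|\le\rho'$, a packet outside $S$ is followed by another within $m$ periods. For $\lambda\le4$ this follows from (10). For $\lambda>4$, the prediction $\hat x$ would otherwise leave the unit ball.

*Counting transmissions.* Fix $\theta\in\Theta$ and a large $\tau$. Apply Proposition 2 to the sets $S$ and numbers $m$ that belong to $\tau_k=q^k\tau$. The induction of Appendix G shows that, for all $x_0$ outside a set of measure at most $3e^{-\tau}$, every schedule with $|x|,|\hat x|\le\rho'$ satisfies $t_k\le h\tau q^k$ for all $k$. For these initial states,

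$$
\liminf_{t\to\infty}\frac{N(t)}{\ln t}\ge\frac1{\ln q}\ge\frac{n}{\ln W+C}.
$$

Letting $\tau\to\infty$ shows that the initial states for which (13) can fail form a null set. This proves the theorem for all $\theta\in\Theta$, with $\rho_\theta=\rho'$. Countably many such cubes cover $\mathbb R^W$, and they do not depend on $H$. The conclusion therefore holds almost surely for all $\theta$ at once. ∎
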